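# A Sharp Variance Threshold for Generalization under Proper Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are commonly assessed through the entropy and the ensemble variance of a proper score, but it is not known what these quantities guarantee about generalization. For kernel scores, the variance of an ensemble of $n$ independent members decays like $1/n$. We determine exactly how much of this law is needed for a general bounded proper score on a countable outcome space. If the worst-case ensemble variance is $o(n^{-2/3})$, then some learning algorithm has vanishing excess error, uniformly over all targets. No smoothness or complexity assumption is required. In contrast, we construct a strictly proper score whose ensemble variance is $O(n^{-2/3})$ and under which every algorithm has constant worst-case excess error at every sample size. Its entropy can be estimated from generated samples at the parametric rate, while its generalization error cannot be estimated uniformly at any rate. The threshold holds for arbitrary bounded losses. We also show that estimating the best achievable error does not imply learning in multiclass prediction.

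## 1 Introduction

Uncertainty estimates for generative models are useful to the extent that they say something about generalization. Gruber & Buettner (2024) study this link for kernel scores. They split the generalization error into noise, bias, variance and covariance, and estimate the terms from generated samples. In their experiments, entropy and variance are strongly correlated with the error, although they point out that this comes without a guarantee.

Kernel scores have two convenient properties at once. Ensembling removes variance at rate $1/n$, and every target can be learned at a dimension-free rate. Both follow from the Hilbert space structure, which most task-specific losses lack. This leaves a basic question about the score itself:

*If ensembling removes variance quickly, must generalization be possible?*

The worst-case ensemble variance equals the worst-case gap between the smallest true risk and the expected smallest training error. In the language of learning theory, we are therefore asking whether a training error that accurately reports the optimal risk implies that this risk can be attained. In binary classification, any rate of convergence suffices. In general, the answer depends on the rate.

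Our **contributions** are as follows.

- We prove that ensemble variance $o(n^{-2/3})$ implies learnability and that $O(n^{-2/3})$ does not (Section 3). There is no logarithmic gap between the two statements.
- We show that entropy and variance can be estimable from generated samples at the parametric rate while the generalization error is not estimable (Section 4).
- We transfer the threshold to arbitrary model classes, and give a question answering task whose optimal error is easy to estimate and impossible to approach (Section 5).

## 2 Background

We review proper scores, their variance terms, and what is known about estimation versus learning.

### 2.1 Proper Scores

Let $\mathcal Y$ be a countable set, such as the set of token sequences, and let $\mathcal P$ be the set of distributions on it. For a score $S:\mathcal P\times\mathcal Y\to[0,1]$, write $S(P,Q)=\mathbb E_{Y\sim Q}S(P,Y)$. The score is **proper** if $P=Q$ minimizes $S(P,Q)$, and **strictly proper** if it is the only minimizer (Gneiting & Raftery, 2007). Its **entropy** is the concave function
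$$H(Q)=S(Q,Q)=\inf_P S(P,Q).$$
We write $\hat Q_n$ for the empirical distribution of $n$ independent draws from $Q$. The letter $C$ denotes absolute constants.

### 2.2 Variance Terms

For a random distribution $P$, set
$$\operatorname{Var}_S(P)=H(\mathbb E P)-\mathbb E H(P).$$
This is the Bregman information (Banerjee et al., 2005). For Shannon entropy, it is the mutual information used to measure epistemic uncertainty. General scores also have a dual variance term (Gruber & Buettner, 2023), which we do not use. For a kernel score, both equal the distributional variance $\mathbb E\|P-\mathbb EP\|_k^2$ of Gruber & Buettner (2024).

### 2.3 Estimation versus Learning

Shalev-Shwartz et al. (2010) show that in every learnable problem with bounded loss, the smallest training error converges to the optimal risk uniformly over targets. We study the converse.

For binary classification, the converse follows from VC theory, and Vadhan (2017) and Kothari & Livni (2018) give computational analogues. Under distributional assumptions, estimating the optimal risk can be polynomially cheaper than learning (Kong & Valiant, 2018). Müller et al. (2025) study distribution-free lower confidence bounds on the optimal risk, and Aiyer et al. (2026) ask which metrics for generative models can be evaluated from samples. To our knowledge, neither a rate that forces learnability for general losses nor a threshold for such a rate was known.

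## 3 A Variance Threshold for Proper Scores

We now state the main result. Proofs are deferred to Appendix C.

**Definition 3.1.** The **ensemble variance** of $S$ at size $n$ is
$$v_n=\sup\ \operatorname{Var}_S\Big(\frac1n\sum_{i=1}^nP_i\Big),$$
where the supremum is over i.i.d. random distributions $P_1,\dots,P_n$. The **minimax excess error** at sample size $m$ is
$$r_m=\inf_{\hat P}\ \sup_{Q\in\mathcal P}\ \big\{\mathbb E\,S(\hat P,Q)-H(Q)\big\},$$
where $\hat P$ is the output of a possibly randomized algorithm given $m$ independent draws from $Q$. The score is **learnable** if $r_m\to0$.

By Jensen's inequality, replacing each member $P_i$ by a point mass at one of its samples can only increase the variance. Hence
$$v_n=\sup_Q\big\{H(Q)-\mathbb EH(\hat Q_n)\big\}.\tag{1}$$

**Theorem 3.2.**

**(i)** *Every proper score with values in $[0,1]$ and*
$$\liminf_{n\to\infty}\ n^{2/3}v_n=0$$
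*is learnable. A sample size that achieves excess error $\varepsilon$ can be chosen depending only on $\varepsilon$ and the sequence $(v_n)$.*

**(ii)** *There is a strictly proper score with values in $[0,1]$, on a countable outcome space, such that*
$$v_n\le Cn^{-2/3}\ \text{ for all } n,\qquad r_m\ge\tfrac16\ \text{ for all } m.$$

Two examples locate the threshold.

**Example 3.3.** A bounded kernel score has $v_n=O(1/n)$, by Theorem 3.2 of Gruber & Buettner (2024) with zero covariance. Part (i) shows that this variance law alone implies learnability, with or without a kernel behind it.

**Example 3.4.** Predict a binary label from $x\in\mathbb Q$ by a nondecreasing function, under squared loss. Let $B_i$ and $A_i$ be the point masses at $(i,0)$ and $(i,1)$. Every mixture of $B_1,\dots,B_s,A_{s+1},\dots,A_N$ can be fitted perfectly, whereas $\frac12(A_i+B_i)$ has entropy $\frac14$. Lemma C.2 shows that arbitrarily long patterns of this kind force $v_n\ge cn^{-2/3}$ for large $n$. This is the cube-root effect familiar from isotonic regression (see Kim & Pollard, 1990). The problem is learnable, so the condition in part (i) is not necessary.

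**Why fast variance decay implies generalization.** Fix a prior over targets, and resample the blocks of a data set one after another from their posterior predictive laws. Every intermediate data set has the original law, so the old and new blocks behave like the $A_i$ and $B_i$ above. If the variance is $o(n^{-2/3})$, some pair can be mixed with almost no increase in entropy. Such a pair consists of samples from two independent posterior draws. Repeating the argument produces a large ensemble of posterior draws with nearly unchanged entropy, and it follows that the posterior mean is nearly optimal.

**Why the threshold cannot be lowered.** In our construction, outcomes are vertices of a graph and predictions act as mixtures of cliques. Every small induced subgraph is chordal, which makes the variance no larger in order than in isotonic regression. Globally, however, a clique cannot be predicted even from all but one of its vertices.

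## 4 Estimators from Generated Samples

For closed-source models, only generations are available. We use the two-stage design of Gruber & Buettner (2024): draw models $P_1,\dots,P_n$ as independent copies of $P$, and then draw $m$ generations from each. With $\hat P_{i,m}$ the resulting empirical distributions, define
$$\widehat{\operatorname{Var}}_S=H\Big(\frac1n\sum_i\hat P_{i,m}\Big)-\frac1n\sum_iH(\hat P_{i,m}).$$

**Corollary 4.1.** *For the score of Theorem 3.2(ii), uniformly over all distributions,*
$$\mathbb E\,|H(\hat Q_m)-H(Q)|\le Cm^{-1/2},\qquad \mathbb E\,\big|\widehat{\operatorname{Var}}_S-\operatorname{Var}_S(P)\big|\le C\big(n^{-1/2}+m^{-2/3}\big).$$
*However, for every $m$, every estimator of $S(P,Q)$ from $m$ samples of $P$ and $m$ samples of $Q$ has worst-case mean absolute error at least $\frac1{12}$.*

For kernel scores, all three quantities are estimable. The corollary shows that accurate sample-based uncertainty estimates need not extend to the generalization error for other scores.

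## 5 Applications

### 5.1 Arbitrary Model Classes

Let $\mathcal L\subset[0,1]^{\mathcal Y}$ be any nonempty family of loss functions. For example, $\mathcal Y$ may consist of prompt–answer pairs, and $\mathcal L$ of the losses of all models with a given architecture. Put $H(Q)=\inf_{\ell\in\mathcal L}\mathbb E_Q\ell$, and define $v_n$ by (1). Then $v_n$ is the worst-case optimism of the smallest training error.

**Corollary 5.1.** *If $\liminf n^{2/3}v_n=0$, then a randomized algorithm with outputs in $\mathcal L$ has vanishing excess risk, uniformly over targets. The condition $v_n=O(n^{-2/3})$ does not suffice.*

### 5.2 Question Answering

Estimation and learning also separate under the plain error rate, which for deterministic models is half the Brier score.

**Proposition 5.2.** *There is a countable class of functions from prompts to answers with the following properties.*

1. *For every distribution of prompt–answer pairs, the smallest training error on $n$ examples estimates the smallest true error in the class with mean absolute error at most $C\sqrt{\log(2n)/n}$.*
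2. *For every sample size, every $\varepsilon>0$ and every algorithm, including those that predict outside the class, there is a distribution on which some member of the class has error $0$ and the algorithm has expected error at least $1-\varepsilon$.*

## 6 Limitations

Our results are worst-case statements about a score. They do not explain correlations between uncertainty and error for individual prompts or for a particular training algorithm.

The learner in Theorem 3.2(i) comes from a minimax argument, and its sample size bound is of Ramsey type. We do not know whether $v_n=O(n^{-\alpha})$ with $\alpha>2/3$ yields a polynomial bound. The score in part (ii) is built to show sharpness and is not meant for practical use.

We assume bounded losses and countable outcome spaces. On uncountable spaces, learnability can depend on the axioms of set theory (Ben-David et al., 2019).

## 7 Conclusion

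We identified $n^{-2/3}$ as the exact rate at which the decay of ensemble variance starts to guarantee generalization. Any faster decay, including the $1/n$ law of kernel scores, implies learnability. At the threshold, uncertainty can be estimated at the parametric rate even though learning is impossible.

## A Overview

Appendix B credits the ideas we build on and states the results we import. Appendix C proves Theorem 3.2(i), then Theorem 3.2(ii), and finally the statements of Sections 4 and 5.

## B Related Work and Imported Results

Passing to an order-invariant subsequence by Ramsey's theorem and then averaging shifts goes back to Brunel & Sucheston (1975). Alon et al. (2019) use Ramsey's theorem for lower bounds on private learning of thresholds.

High-dimensional complexes without short induced cycles were constructed by Januszkiewicz & Świątkowski (2006). Brukhim et al. (2022) brought such complexes into learning theory, to show that a finite Natarajan dimension does not imply learnability. Our lower bound on $r_m$ uses the same leave-one-out obstruction, which is due to Daniely & Shalev-Shwartz (2014). The new part of our construction is the score and its variance bound. Localization by a negative quadratic term follows Liang et al. (2015).

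A graph is *chordal* if it has no induced cycle of length at least four. We use four published results.

**(F1)** (Fulkerson & Gross, 1965.) The vertices of a finite chordal graph can be ordered so that the earlier neighbors of each vertex form a clique.

**(F2)** (van der Vaart & Wellner, 1996, Theorem 2.6.9.) Let $\nu$ be a probability measure, and let $\mathcal C$ be a class of functions bounded in absolute value by a constant $\rho$. Suppose its $L_2(\nu)$ covering numbers satisfy $\mathcal N(\mathcal C,\delta)\le2\rho^2/\delta^2$ for $0<\delta<\rho$. Then $\log\mathcal N(\operatorname{conv}\mathcal C,\delta)\le C\rho/\delta$.

**(F3)** (Otto, 2012, main theorem.) For every finite hypergraph and every $L$, there are a finite hypergraph and a map $p$ from its vertices to the original vertices with these properties:

- Each new hyperedge is mapped bijectively onto an original one, and every original hyperedge arises in this way.
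- For each new hyperedge $E$ and original hyperedge $e'$, there is a new hyperedge $E'$ with $p(E')=e'$ and $p(E\cap E')=p(E)\cap e'$.
- Join two new vertices when they share a hyperedge. In this graph, every clique lies in a hyperedge, and every induced subgraph on at most $L$ vertices is chordal.

**(F4)** (Farber, 1989.) A graph on $n$ vertices without induced four-cycles has at most $Cn^2$ maximal cliques.

## C Missing Proofs

### C.1 Fast Variance Decay Implies Learnability

We work with a general family $\mathcal L$ as in Section 5.1. A proper score corresponds to $\mathcal L=\{S(P,\cdot):P\in\mathcal P\}$. The formula $H(\mu)=\inf_{\ell\in\mathcal L}\langle\ell,\mu\rangle$ defines $H$ on all finite nonnegative measures, where it is concave and $1$-Lipschitz in $\ell_1$.

#### C.1.1 Reduction to Priors

**Lemma C.1.** *Suppose that for every finitely supported prior on $\mathcal P$, the posterior mean $M$ of the target $Q$ after $m$ observations satisfies $\mathbb EH(M)\le\mathbb EH(Q)+\varepsilon$. Then $r_m\le\varepsilon+\frac1{m+1}$.*

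*Proof.* Let $\mathcal A$ be the closed convex hull of $\mathcal L$ in the product topology of $[0,1]^{\mathcal Y}$. The rules $a:\mathcal Y^m\to\mathcal A$ form a compact convex set. The average excess risk is affine in the prior, and affine and continuous in the rule. Its minimum over rules is $\mathbb EH(M)-\mathbb EH(Q)$. By the minimax theorem, a single rule has excess risk at most $\varepsilon$ for every $Q$.

Identify $\mathcal Y$ with a subset of $\mathbb N$, and fix $\delta>0$. Replace $a(Y_1,\dots,Y_m)$ by a finite convex combination of members of $\mathcal L$ that agrees with it up to $\delta$ on $\{y\le\max_iY_i\}$. A randomized algorithm can implement this combination. A fresh observation exceeds $\max_iY_i$ with probability at most $1/(m+1)$. Letting $\delta\to0$ proves the claim. ∎

#### C.1.2 Ordered Patterns

**Lemma C.2.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$, and for every $n\ge n_0$ there is $N\ge2$, such that the following holds whenever $v_n\le cn^{-2/3}$. Let $A_1,\dots,A_N,B_1,\dots,B_N$ be arbitrarily dependent random distributions. Suppose that*
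$$\mathbb EH\Big(\sum_{i\le s}w_iB_i+\sum_{i>s}w_iA_i\Big)\le h\tag{2}$$
*for all $s$ and all probability vectors $w$. Then $\mathbb EH(\frac12A_i+\frac12B_i)\le h+\varepsilon$ for some nonrandom index $i$.*

*Proof.* Put $\kappa=\varepsilon/8$, and let $J$ be the largest even integer with $4J^3\le n$. For large $n_0$ we have $J\ge\max(n^{1/3}/2,\,1/\kappa)$. The constant $c$ is fixed in Step 5 and depends only on $\kappa$. Choose $\delta>0$ and an integer $k\ge n$ with
$$2\delta+(n^2+2n)/k\le cn^{-2/3}.\tag{3}$$

**Step 1: homogeneous positions.** Write $Z_i^0=A_i$ and $Z_i^1=B_i$. For $I=(i_1<\dots<i_n)$ and $\sigma\in\{0,1\}^n$, let
$$T_I(\sigma)=\mathbb EH\Big(\frac1n\sum_{a=1}^nZ_{i_a}^{\sigma_a}\Big).$$
Color $I$ by the vector $(\lfloor T_I(\sigma)/\delta\rfloor)_\sigma$. The number of colors depends only on $n$ and $\delta$. For large $N$, Ramsey's theorem gives $Jk$ positions and a function $T$ with values in $[0,1]$ such that $|T_I(\sigma)-T(\sigma)|\le\delta$ for all $I$ within these positions.

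Discard the other positions, and split the remaining ones into $J$ consecutive blocks of length $k$. For $u=(u_{jb})\in[0,\infty)^{J\times2}$, define
$$\Psi(u)=\mathbb EH\Big(\sum_{j=1}^J\ \sum_{b\in\{0,1\}}\frac{u_{jb}}k\sum_{i\in\text{block }j}Z_i^b\Big).$$
This function is concave and $1$-Lipschitz in $\ell_1$.

**Step 2: cutting a string.** Cut any string $\sigma$ into $J$ consecutive pieces, possibly empty, and let $nu'_{jb}$ count the letter $b$ in piece $j$. We claim that
$$T(\sigma)\le\Psi(u')+\delta+2n/k.\tag{4}$$
Place piece $j$ on consecutive positions of block $j$, at a uniformly random offset in $\{0,\dots,k-n\}$. Every placement has expected entropy at least $T(\sigma)-\delta$. By concavity, so does the average placement. The position of each letter is uniform on $k-n+1$ of the $k$ positions in its block. The average weights are therefore within $2n/k$ in $\ell_1$ of the weights defining $\Psi(u')$. This proves (4).

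**Step 3: a gradual profile.** Let $\eta_j$ be the number $\frac12+\frac1\kappa\big(\frac12-\frac{j-1/2}J\big)$ clipped to $[\kappa,1-\kappa]$. From now on, set $(u_{j0},u_{j1})=(1-\eta_j,\eta_j)/J$. Then
$$|\eta_{j+1}-\eta_j|\le\frac1{\kappa J},\qquad\sum_j\Big(\eta_j-\frac12\Big)=0.$$
The quantity $|\eta_j-\mathbf 1_{j\le J/2}|$ never exceeds $\frac12$, and it equals $\kappa$ for all but at most $2\kappa J$ indices. Thus (2) gives
$$\Psi(u)\le h+4\kappa.\tag{5}$$
Since $u$ is an interior point, there is a supergradient $g$ with
$$\Psi(u')\le\Psi(u)+\langle g,u'-u\rangle\quad\text{for all }u'.\tag{6}$$
Put $e_j=g_{j1}-g_{j0}$ and $\Delta=\sum_{j<J}|e_{j+1}-e_j|$. We show that $\Delta$ is small.

**Step 4: sampling and moving the cuts.** Draw $n$ independent position–letter pairs, giving probability $u_{jb}/k$ to each position of block $j$ with letter $b$. Conditionally on all $A_i$ and $B_i$, the selected distributions form an i.i.d. ensemble whose mean is the mixture defining $\Psi(u)$. Sort the letters by position, breaking ties by the order of drawing, to obtain a string $\sigma$. The positions are distinct except with probability at most $n^2/k$. Hence
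$$\mathbb ET(\sigma)\ge\Psi(u)-v_n-\delta-n^2/k.\tag{7}$$

Cutting $\sigma$ at the block boundaries gives normalized counts $\hat u$ with $\mathbb E\hat u=u$. We now improve this cutting. Let $q=J^2$, and call boundary $j$ *usable* if blocks $j$ and $j+1$ each received at least $2q$ letters. Each block count has mean at least $4q$, so by Chebyshev's inequality a boundary is usable with probability at least $\frac12$.

At a usable boundary, let $U_j$ count the ones among the last $q$ letters of block $j$. Let $U'_j$ count the ones among the first $q$ letters of block $j+1$. Moving the cut by $q$ letters to the left or to the right changes $n\langle g,\hat u\rangle$ by
$$q(g_{j+1,0}-g_{j0})+(e_{j+1}-e_j)U_j\qquad\text{or}\qquad-q(g_{j+1,0}-g_{j0})-(e_{j+1}-e_j)U'_j.$$
The smaller of these is at most their average. Choosing the best of moving left, moving right and staying therefore lowers $n\langle g,\hat u\rangle$ by at least
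$$\tfrac12\big[(e_{j+1}-e_j)(U'_j-U_j)\big]_+.$$
Different usable boundaries involve disjoint letters, so all these moves can be made together.

Given the block counts, $U_j\sim\operatorname{Bin}(q,\eta_j)$ and $U'_j\sim\operatorname{Bin}(q,\eta_{j+1})$ are independent. Their difference has mean at most $J/\kappa$ in absolute value and variance at least $\kappa J^2$. For large $n_0$, the Berry–Esseen theorem shows that each of the events $U'_j-U_j\ge J$ and $U'_j-U_j\le-J$ has probability at least some $p=p(\kappa)>0$. Applying (4) and (6) to the improved cutting gives
$$\mathbb ET(\sigma)\le\Psi(u)-\frac{pJ}{4n}\Delta+\delta+\frac{2n}k.\tag{8}$$

**Step 5: conclusion.** By (3), (7) and (8),
$$\Delta\le\frac{8cn^{1/3}}{pJ}\le\frac{16c}p.$$
Take $c=\varepsilon p/16$, so that $\Delta\le\varepsilon$. Let $\bar u_{jb}=1/(2J)$. By (5) and (6),
$$\Psi(\bar u)\le\Psi(u)+\frac1J\sum_j(e_j-e_1)\Big(\frac12-\eta_j\Big)\le h+4\kappa+\frac\Delta2\le h+\varepsilon.$$
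By concavity, $\Psi(\bar u)$ is at least the average of $\mathbb EH(\frac12A_i+\frac12B_i)$ over the retained positions. ∎

#### C.1.3 Proof of Theorem 3.2(i)

Fix $\varepsilon\in(0,1)$ and choose parameters in the following order.

1. Choose $k$ with $v_k\le\varepsilon$, and $D\ge1$ with $k^2/2^D\le\varepsilon$.
2. Take $c$ and $n_0$ from Lemma C.2 for accuracy $\varepsilon/D$.
3. Choose $n\ge\max(n_0,1/\varepsilon)$ with $v_n\le\min(cn^{-2/3},\varepsilon/D)$, and take the corresponding $N$.

Put $m=D(N-1)n$. These choices depend only on $\varepsilon$ and $(v_n)$.

Fix a finitely supported prior $\pi$. For a data sequence $z$, let $\pi_z$ be the posterior and $M_z$ its mean. For $t=0,\dots,D$ we construct $K=2^t$ dependent data sequences $z_1,\dots,z_K$. Each is marginally a sample of length $t(N-1)n$ from a target drawn from $\pi$. Given the sequences, draw $Q_a\sim\pi_{z_a}$ independently, and set
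$$h_t=\mathbb EH\Big(\frac1K\sum_{a=1}^KQ_a\Big).$$
We start with one empty sequence, so that $h_0=\mathbb EH(Q)$.

**Doubling the ensemble.** At stage $t$, draw blocks $X_{a,1},\dots,X_{a,N}$ of $n$ observations each from $Q_a$, for every $a$. Then, for $i=1,\dots,N$ in turn and independently for each $a$, replace $X_{a,i}$ by a block $X'_{a,i}$ drawn from the posterior predictive law given
$$z_a^{(i)}=\big(z_a,\,X'_{a,1},\dots,X'_{a,i-1},\,X_{a,i+1},\dots,X_{a,N}\big).$$
Each replacement is a Gibbs step. It preserves the joint law of the sequences $z_a$ and the current blocks.

Let $A_i$ be the empirical distribution of $X_{1,i},\dots,X_{K,i}$ pooled together. Define $B_i$ in the same way from the primed blocks. Then $(B_1,\dots,B_s,A_{s+1},\dots,A_N)$ has the law of $(A_1,\dots,A_N)$ for every $s$. Given $Q_1,\dots,Q_K$, each $A_i$ has mean $\frac1K\sum_aQ_a$. Jensen's inequality therefore yields (2) with $h=h_t$, and Lemma C.2 provides an index $i$ with
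$$\mathbb EH\big(\tfrac12A_i+\tfrac12B_i\big)\le h_t+\varepsilon/D.$$

As the sequences of stage $t+1$, take two copies of each $z_a^{(i)}$. They have the required marginal law. Conditionally on them, the $2K$ blocks $X_{a,i}$ and $X'_{a,i}$ are independent, each with its posterior predictive law. For $X'_{a,i}$ this holds by construction. For $X_{a,i}$ it holds because the state before step $i$ has the original joint law.

Consequently, $\frac12(A_i+B_i)$ has the law of the pooled empirical distribution of $n$ observations from each of the $2K$ posterior draws of stage $t+1$. Given these draws, it is an average of $n$ i.i.d. members, each made of one observation from every draw. Its expected entropy is thus at least $h_{t+1}-v_n$. We obtain $h_{t+1}\le h_t+2\varepsilon/D$, and so
$$h_D\le\mathbb EH(Q)+2\varepsilon.\tag{9}$$

**Passing to the posterior mean.** Let $K=2^D$, and choose $k$ indices uniformly from $\{1,\dots,K\}$ with replacement. By Jensen's inequality, $h_D$ is at least the expected entropy of the average of the chosen $Q_a$.

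Whenever an index repeats, replace its distribution by a fresh draw from the same posterior. This changes the ensemble with probability at most $k^2/K$. Given the sequences, the new members are i.i.d. with mean $\frac1K\sum_aM_{z_a}$. Therefore
$$h_D\ \ge\ \mathbb EH\Big(\frac1K\sum_aM_{z_a}\Big)-v_k-\frac{k^2}K\ \ge\ \mathbb EH(M_{z_1})-2\varepsilon.$$
Together with (9), this gives $\mathbb EH(M_{z_1})\le\mathbb EH(Q)+4\varepsilon$. The prior was arbitrary, so Lemma C.1 yields $r_m\le5\varepsilon$. Since $r_m$ is nonincreasing, it tends to zero. ∎

### C.2 An Unlearnable Score at the Threshold

Let $\psi(x)=2x-\frac23x^{3/2}$ on $[0,1]$. Then $1\le\psi'\le2$ and $\psi(1)=\frac43$. Since $\psi''(x)=-1/(2\sqrt x)$,
$$\psi(x)-\psi(x')\le\psi'(x')(x-x')-\frac{(x-x')^2}{4\sqrt{\max(x,x')}},\tag{10}$$
with the convention $0/0=0$.

For a finite graph $G$, let $\mathcal K$ be the convex hull of the indicator vectors of its cliques, including the empty one. For a measure $\mu$ on the vertices, define the convex function
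$$F(\mu)=\max_{x\in\mathcal K}\sum_y\mu(y)\psi(x_y).$$
Its value depends on $G$ only through the subgraph induced by the support of $\mu$.

Fix a distribution $Q$ and a maximizer $x^*$ for it. Put
$$w(y)=Q(y)\psi'(x^*_y),\qquad W=\langle w,x^*\rangle,\qquad\ell_x(y)=\psi(x_y)-\psi(x^*_y).$$
We write $Qf$ for $\sum_yQ(y)f(y)$. First-order optimality and the definition of $F$ give
$$\langle w,x\rangle\le W\ \text{ for all }x\in\mathcal K,\qquad\mathbb EF(\hat Q_n)-F(Q)=\mathbb E\max_{x\in\mathcal K}\hat Q_n\ell_x.\tag{11}$$

#### C.2.1 Chordal Graphs

**Lemma C.3.** *If $G$ is chordal, then $\mathbb EF(\hat Q_n)-F(Q)\le Cn^{-2/3}$.*

*Proof.* The cliques may form a class of large VC dimension. We first dominate them by a simple class that has the same optimum under $Q$.

**Step 1: enlarging the cliques.** Order the vertices $1,2,\dots$ as in (F1). Let $E_j$ consist of $j$ and its earlier neighbors, and let $E_0=\emptyset$. Let $j^-$ be the last earlier neighbor of $j$, or $0$ if there is none. Then $E_j\setminus\{j\}\subset E_{j^-}$, and every clique lies in some $E_j$.

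We construct vectors $c_j$ with $\mathbf 1_{E_j}\le c_j\le1$ and $\langle w,c_j\rangle=W$, starting from $c_0=x^*$. Let $\bar c$ be $c_{j^-}$ with coordinate $j$ raised to $1$. Then $\bar c\ge\mathbf 1_{E_j}$ and
$$\langle w,\bar c\rangle\ge W\ge\langle w,\mathbf 1_{E_j}\rangle.$$
Choose $c_j$ on the segment between $\mathbf 1_{E_j}$ and $\bar c$ so that $\langle w,c_j\rangle=W$.

The difference $c_j-c_{j^-}$ has weighted sum zero and can be positive only in coordinate $j$. Hence $\langle w,|c_j-c_{j^-}|\rangle\le2w(j)$. Since $Q\le w\le2Q$, the function $\lambda=\sum_{j\ge1}|c_j-c_{j^-}|$ satisfies $Q\lambda\le4$.

Let $\mathcal K^+=\operatorname{conv}\{c_j\}$. Each element of $\mathcal K$ is dominated by an element of $\mathcal K^+$, and $\psi$ is increasing. It therefore suffices to bound $\mathbb E\max_{x\in\mathcal K^+}\hat Q_n\ell_x$.

**Step 2: localization.** For $x\in\mathcal K^+$ we have $\langle w,x-x^*\rangle=0$. By (10),
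$$Q\ell_x\le-\tfrac14Q(x-x^*)^2\le-\tfrac1{16}Q\ell_x^2.$$
Put $f_x=\ell_x+\ell_x^2/32$, so that $f_x^2\le2\ell_x^2$. Then
$$\hat Q_n\ell_x\le(\hat Q_n-Q)f_x-\tfrac1{32}(\hat Q_n+Q)\ell_x^2\le(\hat Q_n-Q)f_x-\tfrac1{64}(\hat Q_n+Q)f_x^2.$$
Introducing a ghost sample and independent random signs $\xi_i$ gives
$$\mathbb E\max_{x\in\mathcal K^+}\hat Q_n\ell_x\le2\,\mathbb E\max_{x\in\mathcal K^+}\frac1n\sum_{i=1}^n\Big(\xi_if_x(Y_i)-\frac{f_x(Y_i)^2}{64}\Big).\tag{12}$$

**Step 3: covering.** Condition on the sample, and put $\rho^2=1+2\hat Q_n\lambda$. A walk around the tree with edges $\{j,j^-\}$ visits every $c_j$ and has $L_1(\hat Q_n)$-length at most $\rho^2$. For functions with values in $[0,1]$, the squared $L_2$ distance is at most the $L_1$ distance. So $\{c_j\}$ is covered by $1+\rho^2/\delta^2$ balls of radius $\delta$ in $L_2(\hat Q_n)$. The map $x\mapsto f_x$ is coordinatewise $3$-Lipschitz. By (F2), the class $\{f_x:x\in\mathcal K^+\}$ has log covering numbers at most $C\rho/\delta$.

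Take a $\gamma$-net of this class, and let $f'$ be the net point closest to $f$. Then $\hat Q_nf^2\ge\frac12\hat Q_nf'^2-\gamma^2$. The bound $\cosh t\le e^{t^2/2}$ gives
$$\mathbb E_\xi\max_{f'}\frac1n\sum_i\Big(\xi_if'(Y_i)-\frac{f'(Y_i)^2}{128}\Big)\le\frac{64\log|\text{net}|}n\le\frac{C\rho}{\gamma n}.$$
By Dudley's chaining bound, the differences $f-f'$ contribute at most
$$Cn^{-1/2}\int_0^\gamma\sqrt{\rho/\delta}\,d\delta\le C\sqrt{\rho\gamma/n}.$$
With $\gamma=(\rho/n)^{1/3}$, these two terms and $\gamma^2$ are each at most $C(\rho/n)^{2/3}$. Since $\mathbb E\rho^2\le9$, the right side of (12) is at most $Cn^{-2/3}$. ∎

#### C.2.2 Graphs with Small Cliques

Our graphs will be chordal only on small vertex sets. The curvature of $\psi$ near zero handles larger samples.

**Lemma C.4.** *If all cliques of $G$ have at most $d$ vertices, then $\mathbb EF(\hat Q_n)-F(Q)\le Cd\,n^{-7/10}$.*

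*Proof.* For $x\in\mathcal K$, put $z_y=\max(x_y,x_y^*)$, so that $\sum_yz_y\le2d$. Let $\zeta_y=|\hat Q_n(y)-Q(y)|$. By (10) and (11),
$$\hat Q_n\ell_x\le\sum_y\Big(2\zeta_y|x_y-x_y^*|-\frac{Q(y)(x_y-x_y^*)^2}{4\sqrt{z_y}}\Big).$$
Each summand is at most $2\zeta_yz_y$. If $Q(y)>0$, it is also at most $4\zeta_y^2\sqrt{z_y}/Q(y)$. Let $\theta=n^{-3/5}$, and use the first bound when $Q(y)\le\theta$ and the second otherwise. The Cauchy–Schwarz inequality gives
$$\max_{x\in\mathcal K}\hat Q_n\ell_x\le4d\Big(\sum_{Q(y)\le\theta}\zeta_y^6\Big)^{1/6}+4\sqrt{2d}\Big(\sum_{Q(y)>\theta}\frac{\zeta_y^4}{Q(y)^2}\Big)^{1/2}.$$
For $r\in\{4,6\}$, binomial moments satisfy $\mathbb E\zeta_y^r\le C\big((Q(y)/n)^{r/2}+Q(y)/n^{r-1}\big)$. The first sum therefore has expectation at most $C\theta^2/n^3=Cn^{-21/5}$. The second has at most $1/\theta$ terms, and expectation at most $C/(\theta n^2)=Cn^{-7/5}$. Jensen's inequality completes the proof. ∎

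#### C.2.3 Proof of Theorem 3.2(ii)

**The graphs.** For $d\ge2$, consider the hypergraph on $[d]\times[d]$ whose hyperedges are the graphs of all functions $[d]\to[d]$. Apply (F3) with $L=d^{30}$, and color each new vertex by the first coordinate of its image. We obtain a graph $G_d$ on a finite set $V_d$ and a family $\mathcal E_d$ of cliques with three properties.

- Every $E\in\mathcal E_d$ has exactly one vertex of each of the $d$ colors, and every clique lies in some $E\in\mathcal E_d$.
- If one vertex of any $E\in\mathcal E_d$ is removed, the rest has at least $d$ completions in $\mathcal E_d$.
- All induced subgraphs on at most $L$ vertices are chordal.

Let $F_d$ be the function $F$ of $G_d$. We claim that for every distribution $Q$ on $V_d$,
$$\mathbb EF_d(\hat Q_n)-F_d(Q)\le Cn^{-2/3}\quad\text{for all }n\text{ and }d.\tag{13}$$
For $n\ge L$, this follows from Lemma C.4 because $d\le n^{1/30}$.

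For $n<L$, let $R$ be the empirical distribution of $n$ draws from $\hat Q_L$. Given the drawn indices, $R$ is a weighted average of point masses at $n$ i.i.d. points from $Q$, with some weights possibly zero. Averaging over permutations of these points and using convexity gives $\mathbb EF_d(\hat Q_n)\le\mathbb EF_d(R)$. The support of $\hat Q_L$ induces a chordal graph, so Lemma C.3 gives $\mathbb EF_d(R)\le\mathbb EF_d(\hat Q_L)+Cn^{-2/3}$. Applying (13) at sample size $L$ proves the claim.

**The score.** Let $\mathcal Y$ be the disjoint union of the sets $V_d$. Write $F_d(P)$ for the value of $F_d$ at the restriction of $P$ to $V_d$, so that $F_d(P)\le\frac43P(V_d)$. Let $x^d(P)$ be the maximizer that vanishes outside the support of $P$, which is unique by strict concavity. Define
$$\Gamma(P)=\sum_dF_d(P)^2+\|P\|_2^2,$$
$$U(P,y)=2F_d(P)\,\psi\big(x^d_y(P)\big)+2P(y)-\Gamma(P)\qquad(y\in V_d).$$
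Then $-3\le U\le6$ and $\mathbb E_{Y\sim Q}U(Q,Y)=\Gamma(Q)$. Since $\sum_{y\in V_d}Q(y)\psi(x_y^d(P))\le F_d(Q)$, we also have
$$\mathbb E_{Y\sim Q}U(P,Y)\le\Gamma(Q)-\sum_d\big(F_d(P)-F_d(Q)\big)^2-\|P-Q\|_2^2.$$
Thus $S=(6-U)/9$ is a strictly proper score with values in $[0,1]$ and entropy $H=(6-\Gamma)/9$.

**Its variance.** Fix $Q\in\mathcal P$. Condition on the number $j$ of observations in $V_d$. By homogeneity, (13), and the bound $j^{1/3}/n\le n^{-2/3}$, inequality (13) also holds for this $Q$. Multiplying it by $\mathbb EF_d(\hat Q_n)+F_d(Q)\le\frac83Q(V_d)$ gives
$$\big(\mathbb EF_d(\hat Q_n)\big)^2-F_d(Q)^2\le C\,Q(V_d)\,n^{-2/3}.$$
Replacing one observation changes $F_d(\hat Q_n)$ by at most $4/(3n)$, and only if the old or the new observation lies in $V_d$. By the Efron–Stein inequality, the variance of $F_d(\hat Q_n)$ is at most $2Q(V_d)/n$. Moreover, $\mathbb E\|\hat Q_n\|_2^2-\|Q\|_2^2\le1/n$. Summing over $d$ and using (1) yields $v_n\le Cn^{-2/3}$.

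**Its excess error.** Fix $m$. Draw $E$ uniformly from $\mathcal E_d$, and let $Q$ be uniform on $E$. Then $\Gamma(Q)\ge\psi(1)^2=\frac{16}9$.

Let $M$ be the posterior mean after $m$ observations. The observed colors are independent of $E$. Even given all other vertices of $E$, the vertex of an unobserved color is uniform on at least $d$ candidates. A clique contains at most one vertex of each color, so
$$M(E')\le\frac{m+1}d\quad\text{for every clique }E'.\tag{14}$$
It follows that $F_d(M)\le2(m+1)/d$ and $\|M\|_2^2\le(m+1)/d$. Under this prior, every algorithm has average excess error at least
$$\mathbb EH(M)-\mathbb EH(Q)=\tfrac19\big(\mathbb E\Gamma(Q)-\mathbb E\Gamma(M)\big).$$
Letting $d\to\infty$ gives $r_m\ge\frac{16}{81}>\frac16$. ∎

Sections C.1 and C.2 together also prove Corollary 5.1.

### C.3 Estimators from Generated Samples

*Proof of Corollary 4.1.* Replacing one member of an ensemble of size $n$ changes the entropy of its mean by at most $1/n$. For i.i.d. members, this entropy therefore has standard deviation at most $n^{-1/2}$, and its bias is at most $v_n$. This proves the first bound. It also controls the first term of $\widehat{\operatorname{Var}}_S$, because the $\hat P_{i,m}$ are i.i.d. with mean $\mathbb EP$. The second term has bias at most $v_m$ and standard deviation at most $n^{-1/2}$.

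Suppose an estimator of $S(P,Q)$ has worst-case mean absolute error $\delta$. Clip it to $[0,1]$, and let $t(P,Q)$ be its expectation. A resample of size $m$ from $\hat Q_n$ repeats an index with probability at most $m^2/n$. Hence $|\mathbb E\,t(\hat Q_n,Q)-t(Q,Q)|\le m^2/n$, and for every $Q$,
$$\mathbb E\,S(\hat Q_n,Q)-H(Q)\le2\delta+m^2/n.$$
The supremum of the left side is at least $r_n\ge\frac16$. Letting $n\to\infty$ gives $\delta\ge\frac1{12}$. ∎

### C.4 Question Answering

*Proof of Proposition 5.2.* The prompts are the pairs $(d,i)$ with $d\ge2$ and $i\in[d]$. For $E\in\mathcal E_d$, let $f_E$ answer the prompt $(d,i)$ with the vertex of color $i$ in $E$. On prompts $(d',i)$ with $d'\ne d$, let it answer with a private symbol $*_E$.

Form a graph on the prompt–answer pairs produced by some $f_E$, joining two pairs when a single $f_E$ produces both. This graph consists of the graphs $G_d$ together with the pairs carrying private symbols. The neighborhood of each such pair is a clique, so there is no induced four-cycle. Every clique is produced by a single $f_E$. Hence the best accuracy $A(\mu)$ under a finitely supported distribution $\mu$ is the largest mass of a clique.

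By (F4), a sample of size $2n$ induces at most $Cn^2$ maximal cliques. Given the unordered sample, its first $n$ points form a uniformly random half. Hoeffding's inequality for sampling without replacement and a union bound give
$$\mathbb EA(\hat Q_n)\le\mathbb EA(\hat Q_{2n})+C\sqrt{\log(2n)/n}.$$
On a countable space, $\hat Q_n\to Q$ in $\ell_1$, so $\mathbb EA(\hat Q_n)\to A(Q)$. Summing over $n,2n,4n,\dots$ bounds the bias by $C\sqrt{\log(2n)/n}$. The bias is nonnegative by convexity, and the standard deviation is at most $n^{-1/2}$. This proves the first property.

For the second, use the prior from Section C.2.3, under which $f_E$ makes no errors. Any predictor selects at most one vertex of each color. The argument for (14) therefore bounds its expected accuracy after $m$ examples by $(m+1)/d$, which tends to zero as $d\to\infty$. ∎
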